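\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TRI}{\mathrm{TRI}}

\title{Integrality of Minimum Cycle Bases in Complete Graphs:\\
A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph is opt-in if, for all nonnegative edge weights, some minimum
directed cycle basis is integral. Riccardi and Lindner showed that the
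complete graph $K_n$ is opt-in if and only if $n\le7$. Their proof relies
on a computer search through minors, in which linear programs are solved
by column generation. We give a short proof that needs no computation.

First, we reduce the question to bases of triangles. On at most seven
vertices, a smallest counterexample would be invariant under exchanging
two vertices, and this forces a linear dependence among its triangles.
Second, we give a graph on eight vertices, with weights $3$ and $4$, whose
minimum cycle basis consists of the faces of a projective plane.
\end{abstract}

\noindent\emph{Keywords:} minimum cycle basis, integral cycle bases,
weakly fundamental cycle bases, opt-in graphs, complete graphs

\section{Introduction}

Optimization models with one constraint per cycle, such as those of
periodic timetabling, can often be written in terms of a cycle basis,
provided that the basis is integral (see the survey by Kavitha et
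al.~\cite{survey}). A minimum directed cycle basis can be found in
polynomial time, but it need not be integral~\cite{survey,LR}. It is
therefore useful to know the graphs on which integrality comes at no
extra cost.

Riccardi and Lindner~\cite{RL} call these graphs \emph{opt-in}. After a
study of forward cycle bases, which we do not revisit, they show that
opt-in graphs form a minor-closed class. Their paper culminates in the
theorem that $K_n$ is opt-in exactly when $n\le7$. The positive half is
obtained by running a recursive algorithm on the minors of $K_7$. For
$K_7$ itself, the certificate is a convex combination of $21$ integral
bases. The negative half rests on a computed example with $23$ weighted
edges, whose two optima are $2490$ and $2491$. We know of no other proof.

We prove this theorem by hand, using only elementary linear algebra. The
new idea is the following. The weight of a basis depends only on how often
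it covers each edge, so a unique minimum basis inherits every symmetry of
these multiplicities. In a smallest counterexample on at most seven
vertices, all but at most three pairs of vertices are covered exactly
twice. Hence some transposition is such a symmetry, and this turns out to
be incompatible with linear independence.

Several of the surrounding steps have earlier sources. Determinants of
cycle bases are treated in~\cite{survey,LR}, and the exchange of a cycle
for one of its two parts goes back to Horton~\cite{Horton}. Perturbing
the weights, discarding an edge that is covered once, passing to metric
weights, and counting edge--triangle incidences in $K_7$ all occur
in~\cite{RL}. Automorphisms are used there as well, to prune the search.
Our eight-vertex example follows the pattern of the known weighted
generalized Petersen graphs~\cite{survey,LR}, in which the lightest cycles
cover every edge twice. In fact, it is dual to $P_{7,2}$ in the
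projective plane. Finally, Bagchi and Datta~\cite{BD} proved the related
result that $\F_2$-acyclic complexes on at most seven vertices are
collapsible. We do not use it. It fails over $\R$, the case needed here,
because of the six-vertex projective plane.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:fields}
expresses the opt-in property in terms of fields and reduces the problem
to triangles. Section~\ref{sec:seven} contains the symmetry argument, and
Section~\ref{sec:complete} completes the classification. We close with
two questions in Section~\ref{sec:conclusion}.

\section{Preliminaries and basic notions}\label{sec:prelim}

Let $G=(V,E)$ be a finite graph with an arbitrary fixed orientation and
weights $w\in\R_{\ge0}^E$. Loops and parallel edges are allowed unless $G$
is called simple. For a field $\F$, the \emph{cycle space}
$\C_\F(G)\subseteq\F^E$ is the space of circulations, and $\mu=\mu(G)$ is
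its dimension. A closed walk defines a vector in $\C_\F(G)$ by counting
the traversals of each edge with signs. Its weight counts them without
signs. A cycle and its reverse are regarded as the same cycle. The weight
$w(\B)$ of a set $\B$ of cycles is the sum of the weights of its members.

\begin{definition}[classes of cycle bases]
A set $\B$ of $\mu$ cycles is
\begin{enumerate}
\item an \emph{$\F$-basis} if it is a basis of $\C_\F(G)$; the $\R$-bases
are also called \emph{directed cycle bases};
\item \emph{integral} if every cycle is an integer combination of its
members;
\item \emph{weakly fundamental} if it can be ordered so that each cycle
has an edge lying in no earlier cycle.
\end{enumerate}
We write $\OPT_\F(G,w)$ and $\OPT_\Z(G,w)$ for the least weight of an
$\F$-basis and of an integral basis, respectively.
\end{definition}

\begin{definition}[opt-in/opt-out, \cite{RL}]
The graph $G$ is \emph{opt-in} if $\OPT_\R(G,w)=\OPT_\Z(G,w)$ for all
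$w\ge0$, and \emph{opt-out} otherwise.
\end{definition}

The coordinates outside a spanning forest identify $\C_\F(G)$ with
$\F^\mu$, and the integer circulations with $\Z^\mu$. In these
coordinates, a set $\B$ of $\mu$ cycles has an integer determinant. It is
an $\F$-basis if and only if $\det\B\ne0$ in $\F$, and it is integral if
and only if $\det\B=\pm1$. In particular, every $\F$-basis is an
$\R$-basis, and
\begin{equation}\label{eq:sandwich}
\OPT_\R(G,w)\le\OPT_\F(G,w)\le\OPT_\Z(G,w).
\end{equation}
A weakly fundamental set is a basis over every field, since its incidence
matrix has a triangular $\mu\times\mu$ submatrix with diagonal entries
$\pm1$.

We call $w$ \emph{generic} if its entries are linearly independent over
$\mathbb Q$. Distinct cycles then have distinct weights. By the basis
exchange property, any spanning family of cycles then contains a unique
basis of minimum weight. Generic weights are dense in $\R_{\ge0}^E$. All
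optimal values in this paper are minima of finitely many linear functions
of $w$, so an equality between two of them need only be checked for
generic $w$.

\begin{observation}\label{obs:walks}
Closed walks that span $\C_\F(G)$ have total weight at least
$\OPT_\F(G,w)$. To see this, split the walks at repeated vertices and
discard the pieces that only traverse an edge back and forth. The
resulting cycles still span, so they contain a basis.
\end{observation}

\section{Reduction to bases of triangles}\label{sec:fields}

Integral bases lack the exchange property. The following criterion lets
us work over fields instead.

\begin{lemma}[Field criterion]\label{lem:fields}
A graph $G$ is opt-in if and only if, for every $w\ge0$, the value
$\OPT_\F(G,w)$ does not depend on the field $\F$.
\end{lemma}

\begin{proof}
Necessity follows from \eqref{eq:sandwich}. For sufficiency, let $w$ be
generic and let $\B$ be the unique minimum $\R$-basis. For each prime
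$p$, a minimum $\F_p$-basis is an $\R$-basis of weight $w(\B)$, so it is
$\B$. Thus no prime divides $\det\B$, and $\B$ is integral.
\end{proof}

\begin{lemma}[Long edges]\label{lem:long}
Let $P$ be a shortest path in $G-e$ between the ends of an edge $e$. If
$w(e)\ge w(P)$, then for every field $\F$,
\[
\OPT_\F(G,w)=\OPT_\F(G-e,w)+w(e)+w(P).
\]
\end{lemma}

\begin{proof}
Let $C$ be the cycle formed by $e$ and $P$, with $C(e)=1$. Adding $C$ to
a basis of $G-e$ proves ``$\le$''.

Conversely, let $\B$ be a minimum $\F$-basis of $G$. Some cycle through
$e$ has a nonzero coefficient in the expansion of $C$ in $\B$. As $C$ is a
lightest cycle through $e$, we may exchange the two and assume $C\in\B$.
The linear map $x\mapsto x-x(e)C$ sends $\C_\F(G)$ onto $\C_\F(G-e)$ and
$C$ to zero. It acts on the other members of $\B$ by rerouting $e$ along
$P$, which does not increase their weight. The resulting closed walks span
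$\C_\F(G-e)$, so Observation~\ref{obs:walks} gives
$w(\B)-w(C)\ge\OPT_\F(G-e,w)$.
\end{proof}

These two lemmas also give a quick proof of the minor-closure theorem
of~\cite{RL}. Only its deletion part is needed for the classification.

\begin{proposition}\label{prop:minor}
Every minor of an opt-in graph is opt-in.
\end{proposition}

\begin{proof}
Deleting a bridge or an isolated vertex changes no cycle. For any other
edge $e$, extend given weights on $G-e$ by a large value $w(e)$. By
Lemma~\ref{lem:long}, the optima of $G$ and $G-e$ differ by an amount
independent of $\F$.

For a non-loop edge $e$, extend given weights on $G/e$ by $w(e)=0$.
Forgetting the coordinate $e$ is an isomorphism $\C_\F(G)\to\C_\F(G/e)$
under which closed walks project and lift with the same weight. So the
optima agree by Observation~\ref{obs:walks}. In both cases
Lemma~\ref{lem:fields} applies.
\end{proof}

For weights $d$ on $K_n$, let $\TRI_\F(d)$ be the least weight of an
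$\F$-basis consisting of triangles. Such bases exist: take all triangles
through one vertex.

\begin{lemma}[Triangles suffice]\label{lem:triangles}
Let $w\ge0$ be weights on $K_n$, and let $d(e)$ be the $w$-distance
between the ends of $e$. For every field $\F$,
\[
\OPT_\F(K_n,w)=\TRI_\F(d)+\sum_e\bigl(w(e)-d(e)\bigr).
\]
\end{lemma}

\begin{proof}
If $w(e)>d(e)$, a shortest path between the ends of $e$ avoids $e$.
Lowering $w(e)$ to $d(e)$ changes no distance. By Lemma~\ref{lem:long},
applied before and after, it lowers the optimum by exactly $w(e)-d(e)$.
Treating the edges one at a time, we are left with proving
$\OPT_\F(K_n,d)=\TRI_\F(d)$.

Among the minimum $\F$-bases for $d$, take one whose cycles have the
fewest edges in total. Suppose that it contains a cycle $C$ with at least
four edges. A chord splits $C$ as $C_1+C_2$, where both cycles have fewer
edges than $C$. By the triangle inequality, neither is heavier than $C$.
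At least one of them lies outside the span of the other basis cycles and
can replace $C$, a contradiction.
\end{proof}

\section{Minimum triangle bases on at most seven vertices}
\label{sec:seven}

In this section, a \emph{triangle basis} is an $\R$-basis consisting of
triangles. Write $[a,b,c]$ for the vector of the triangle traversed as
$a\to b\to c\to a$. In the complete graph on any four vertices $u,v,x,y$,
comparing the six edges gives
\begin{equation}\label{eq:tetra}
[u,x,y]-[v,x,y]=[u,v,y]-[u,v,x].
\end{equation}

\begin{proposition}\label{prop:seven}
Let $G$ be a weighted simple graph on at most seven vertices. If $\B$ is
the unique lightest triangle basis of $G$, then $\B$ is weakly
fundamental.
\end{proposition}

\begin{proof}
Take a counterexample with $n$ vertices and $m$ edges such that $n+m$ is
least. Then $\B\neq\emptyset$, so $n\ge3$. Deleting a bridge changes no
cycle, and triangle bases are chosen independently in different
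components. Hence $G$ is connected and bridgeless, and $|\B|=m-n+1$. For
each pair of distinct vertices $x,y$, let $c(xy)$ be the number of
triangles of $\B$ containing both.

\smallskip\noindent
\emph{Step 1: every edge is covered at least twice.}
Every edge $e$ lies on a cycle, so $c(e)\ge1$. Suppose that $T$ is the
only triangle of $\B$ containing $e$. Then $\B\setminus\{T\}$ is a
triangle basis of $G-e$. It is the unique lightest one, because adding $T$
to any triangle basis of $G-e$ gives one of $G$. By minimality it is
weakly fundamental. Placing $T$ last shows that $\B$ is too, a
contradiction.

\smallskip\noindent
\emph{Step 2: there are distinct vertices $u,v$ with $c(ux)=c(vx)=2$ for
all $x\notin\{u,v\}$.}
Call a pair \emph{irregular} if its value of $c$ is not $2$. By Step~1,
the number of irregular pairs is at most
\[
\binom n2-m+\sum_{e\in E}\bigl(c(e)-2\bigr)
=\binom n2-m+3(m-n+1)-2m
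=\frac{(n-1)(n-6)}2 .
\]
So either $n=6$ and no pair is irregular, or $n=7$ and at most three pairs
are. If two vertices lie in no irregular pair, take these as $u,v$.
Otherwise the irregular pairs cover six vertices, so they are three
disjoint pairs, and we take one of them as $\{u,v\}$.

\smallskip\noindent
\emph{Step 3: $\B$ is invariant under the transposition $\sigma=(u\,v)$.}
By Step~2, $\sigma$ preserves $c$. The edges of $G$ are the pairs with
$c>0$, so $\sigma$ is an automorphism of the unweighted graph $G$. Thus
$\sigma\B$ is a triangle basis, and it covers each edge as often as $\B$
does. Both bases therefore have weight $\sum_e c(e)w(e)$, and uniqueness
gives $\sigma\B=\B$.

\smallskip\noindent
\emph{Step 4: $\B$ is linearly dependent.}
Let $L$ be the graph on $V\setminus\{u,v\}$ in which $xy$ is an edge when
the triangle $uxy$ belongs to $\B$. By Step~3, $vxy$ then belongs to $\B$
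as well. Since $c(ux)=2$, each vertex $x$ of $L$ either has degree $2$, or
has degree $1$ and satisfies $uvx\in\B$. So a component of $L$ is a cycle
or a path. Traverse it as $x_0,\dots,x_k$, where $k\ge1$, and sum
\eqref{eq:tetra} over its edges:
\[
\sum_{i=1}^k\bigl([u,x_{i-1},x_i]-[v,x_{i-1},x_i]\bigr)
=[u,v,x_k]-[u,v,x_0].
\]
The $2k$ triangles on the left are distinct members of $\B$. For a cycle,
$x_k=x_0$ and the right side vanishes. For a path, the right side consists
of two further members of $\B$. In either case we have a nontrivial linear
relation in $\B$, a contradiction.
\end{proof}

\section{Classification of complete graphs}\label{sec:complete}

It remains to find an opt-out graph on eight vertices.

\begin{example}[An opt-out subgraph of $K_8$]\label{ex:eight}
Let $H$ have vertex set $(\Z/7\Z)\cup\{\infty\}$ and, for each
$i\in\Z/7\Z$, the edges
\[
\{i,i+2\}\ \text{ of weight }3,\qquad
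\{i,i+1\}\ \text{ and }\ \{i,\infty\}\ \text{ of weight }4.
\]
Then $\mu(H)=21-8+1=14$. The triangles of $H$ are
\[
S_i=[i,i+1,i+2],\qquad T_i=[\infty,i,i+2],\qquad [\infty,i,i+1],
\]
of weights $11$, $11$ and $12$, respectively. Every longer cycle weighs at
least $4\cdot3=12$. So the fourteen cycles $S_i,T_i$ are strictly lighter
than all others.

They are independent over $\R$. Indeed, suppose that
$\sum_i(s_iS_i+t_iT_i)=0$. The edge $\{i,i+1\}$ gives $s_{i-1}+s_i=0$, and
as $7$ is odd, all $s_i$ vanish. The edge $\{i,i+2\}$ then gives $t_i=0$.
Hence these cycles form the unique minimum directed cycle basis.

On the other hand, every edge lies in exactly two of them: $\{i,i+1\}$ in
$S_{i-1}$ and $S_i$, $\{i,i+2\}$ in $S_i$ and $T_i$, and $\{i,\infty\}$ in
$T_{i-2}$ and $T_i$. Their sum is zero over $\F_2$, so the basis is not
integral, and $H$ is opt-out. (Geometrically, the $S_i$ form a M\"obius
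strip, which the disc formed by the $T_i$ closes to a projective plane.)
\end{example}

\begin{theorem}[Riccardi and Lindner \cite{RL}]\label{thm:main}
For $n\le7$ the graph $K_n$ is opt-in, and for $n\ge8$ it is opt-out.
\end{theorem}

\begin{proof}
Let $n\le7$. For generic weights $d$, the lightest triangle basis of $K_n$
over $\R$ is unique. By Proposition~\ref{prop:seven} it is weakly
fundamental, and hence a basis over every field $\F$. Since every
$\F$-basis is an $\R$-basis, $\TRI_\F(d)=\TRI_\R(d)$. By continuity, this
holds for all $d\ge0$. Lemma~\ref{lem:triangles} now shows that
$\OPT_\F(K_n,w)$ is independent of $\F$ for every $w\ge0$, so $K_n$ is
opt-in by Lemma~\ref{lem:fields}.

For $n\ge8$, the graph $K_n$ contains the graph $H$ of
Example~\ref{ex:eight}, so it is opt-out by Proposition~\ref{prop:minor}.
\end{proof}

\begin{observation}
The eight-vertex graph in \cite[Figure~3]{RL} has the non-edges $01$,
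$05$, $12$, $34$, $36$. After deleting its edges $24$ and $56$, the
non-edges form the $7$-cycle $5,0,1,2,4,3,6$, so what remains is
isomorphic to $H$. That graph, as drawn, is therefore opt-out but not
minor-minimal. This does not affect its use in~\cite{RL} for
Theorem~\ref{thm:main}.
\end{observation}

\section{Conclusion and future directions}\label{sec:conclusion}

We proved the classification of opt-in complete graphs
(Theorem~\ref{thm:main}) without computation. The bound $n\le7$ enters at
a single point: the $(n-1)(n-6)/2$ possible irregular pairs in
Proposition~\ref{prop:seven} are too few to destroy all transposition
symmetries. On eight vertices there is room for seven such pairs. In
Example~\ref{ex:eight} they form a $7$-cycle, which no transposition
preserves.

Two questions suggest themselves. We have not decided whether $H$ is a
minor-minimal opt-out graph. Its proper minors on at most seven vertices
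are opt-in, so only its edge deletions need to be examined. More broadly,
one may ask whether the same symmetry argument can help to list all
forbidden minors on eight vertices.

\end{document}
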